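# Inexact Coordinate Descent for the Weighted $l_1$-regularized Convex Problem with Degenerate Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hua and Yamashita proved that an inexact coordinate descent (ICD) method converges R-linearly for $l_1$-regularized problems with loss $g(Ax)$, provided that $\nabla^2g$ is positive definite at the optimum. We allow the curvature to vanish or to be infinite. If $g$ is locally a sum of functions of disjoint blocks with quasisymmetric gradients, we show that the iterates converge along a path of finite length, for every matrix $A$ without zero columns. This covers their setting, all $l_p$ losses with $1<p<\infty$, and all separable strictly convex analytic losses. Under the almost cyclic rule we obtain an R-linear rate or a polynomial rate with an optimal exponent. We also give a strictly convex polynomial $g$ for which exact cyclic coordinate descent is unbounded.

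**Keywords.** $l_1$-regularization, inexact coordinate descent, degenerate Hessian, finite length, linear convergence.

## 1 Introduction

This paper concerns the problem

$$\text{minimize }\ F(x):=g(Ax)+\langle b,x\rangle+\sum_{i=1}^n\tau_i|x_i|\quad\text{subject to }\ l\le x\le u, \tag{1.1}$$

where $g:\mathbb R^m\to(-\infty,\infty]$ is strictly convex, $A\in\mathbb R^{m\times n}$, $\tau_i\ge0$, and the bounds may be infinite.

Besides the lasso and logistic regression, (1.1) includes $l_p$ regression, where $g(t)=\sum_j|t_j-z_j|^p$. If an optimal residual is zero, the curvature of this loss vanishes for $p>2$ and is infinite for $p<2$. Since $A$ may have a kernel, convergence of $Ax^r$ does not imply convergence of the iterates $x^r$.

Luo and Tseng [13] proved linear convergence of the coordinate descent iterates when $\tau=0$. Hua and Yamashita [7, Theorem 4.3] extended this to (1.1) with inexact steps. Both papers need a positive definite Hessian at the optimum, and positive curvature is also assumed in [8]. The linear rates in [4, 10, 18, 20] use Lipschitz gradients together with an error bound or a curvature condition. The Kurdyka–Łojasiewicz approach [1] needs a decrease proportional to the squared step length and a subgradient bounded by a multiple of the step length. Coordinate minimization can violate the first condition when $p>2$ and the second when $p<2$.

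Without curvature assumptions, the relaxation theory of [9, 17] gives convergence of the associated primal sequence $\nabla g(Ax^r)$. The iterates themselves can fail to converge for general smooth convex functions [3]. Finite length in an arbitrary order is known for relaxed projections onto finitely many subspaces or polyhedral cones of a Euclidean space [5, 2].

We go beyond these results in three respects.

- The Hessian condition is replaced by blockwise quasisymmetry of $\nabla g$. If every coordinate is used infinitely often, then for an optimal $x^*$ and all large $r$,
$$\sum_{h\ge r}\|x^{h+1}-x^h\|\le C\|Ax^r-Ax^*\|. \tag{1.2}$$
The constant $C$ does not change when the blocks of $g$ are multiplied by arbitrary positive weights.
- Suppose the growth exponents of $g$ at the optimum lie between $q$ and $p$. Under the almost cyclic rule, the iterates converge R-linearly if $p=q$, and at the optimal rate $O(r^{-(q-1)/(p-q)})$ if $p>q$. The theorem of [7] falls under the case $p=q=2$.
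- Some substitute for the Hessian condition is necessary, even for polynomial $g$.

Section 2 states the assumptions and their consequences. Section 3 describes the method. Section 4 contains the convergence analysis and two examples, and Section 5 concludes.

We write $A_i$ for the $i$th column of $A$, $e_i$ for the $i$th unit vector, $\|\cdot\|$ for the Euclidean norm, and $f(x):=g(Ax)+\langle b,x\rangle$. The Bregman distance of $g$ is $D(z,t):=g(z)-g(t)-\langle\nabla g(t),z-t\rangle$.

## 2 Preliminaries

**Assumption 2.1.**

(a) *$A_i\ne0$ and $l_i<0<u_i$ for every $i$, and (1.1) has an optimal solution $x^*$. Put $t^*:=Ax^*$ and $F^*:=F(x^*)$.*

(b) *$g$ is closed, $\operatorname{dom}g$ is open, and $g$ is strictly convex and continuously differentiable there.*

(c) *There are a partition $t=(t_1,\dots,t_k)$ into blocks and constants $R>0$, $H\ge1$, $a\in(0,1]$ with the following property. Let $U_j$ be the closed ball of radius $3R$ about $t_j^*$. Then $g(t)=\sum_jg_j(t_j)<\infty$ on $\prod_jU_j$, and for $z,z',z''\in U_j$ with $z''\ne z$,*

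$$\frac{\|\nabla g_j(z')-\nabla g_j(z)\|}{\|\nabla g_j(z'')-\nabla g_j(z)\|}\le H\max\{s^a,s^{1/a}\},\qquad s:=\frac{\|z'-z\|}{\|z''-z\|}. \tag{2.1}$$

Closedness of $g$ is also assumed in [13], from which [7] takes its compactness lemma. Condition (2.1) is quasisymmetry of $\nabla g_j$. Convex functions with this property were studied by Kovalev and Maldonado [11]. The condition holds whenever, for some $p_j>1$, the quantity $\|\nabla g_j(z')-\nabla g_j(z)\|$ is within constant factors of

$$(\|z-t_j^*\|+\|z'-z\|)^{p_j-2}\|z'-z\|.$$

The following blocks are therefore allowed, in any combination.

- $g_j$ is $C^2$ and $\nabla^2g_j(t_j^*)$ is positive definite. With $k=1$ this is the setting of [7, 13].
- $g_j(z)=\|z-z_j\|^p$ for some $p>1$ and any center $z_j$.
- $g_j$ is a strictly convex analytic function of one variable. Here $p_j-2$ is the order of vanishing of $g_j''$ at $t_j^*$.

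### 2.1 Optimality conditions

Put $v_i(\xi):=\nabla_if(x^*)(\xi-x_i^*)+\tau_i(|\xi|-|x_i^*|)$ for $\xi\in[l_i,u_i]$. Optimality of $x^*$ gives $v_i\ge0$, and

$$F(x)-F^*=D(Ax,t^*)+\sum_iv_i(x_i). \tag{2.2}$$

The zero set $I_i$ of $v_i$ is an interval whose finite endpoints belong to $\{l_i,0,u_i\}$. Outside $I_i$, the slopes of $v_i$ are bounded away from zero. Let $I:=\prod_iI_i$.

The closed convex function $D(\cdot,t^*)$ vanishes only at $t^*$. Hence its sublevel sets are compact subsets of $\operatorname{dom}g$, and every optimal solution has image $t^*$.

### 2.2 Local moduli of the gradient

Let $\Omega:=\{t:\|t_j-t_j^*\|\le R\text{ for all }j\}$. For $t\in\Omega$ and $0\le\sigma\le2R$, define

$$\omega_j(t,\sigma):=\max_{\|z-t_j\|\le\sigma}\|\nabla g_j(z)-\nabla g_j(t_j)\|.$$

For $\sigma>2R$, put $\omega_j(t,\sigma):=\sigma\,\omega_j(t,2R)/(2R)$. This function is continuous and nondecreasing in $\sigma$, and positive for $\sigma>0$. Let $D_j$ be the Bregman distance of $g_j$.

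**Lemma 2.1.** *There is $C=C(H,a)$ such that, for $t,z\in\Omega$,*

$$C^{-1}s^a\omega_j(t,\sigma)\le\omega_j(t,s\sigma)\le Cs^{1/a}\omega_j(t,\sigma)\quad\text{if }s\ge1, \tag{2.3}$$

$$\omega_j(z,\sigma)\le C\omega_j(t,\sigma)\quad\text{if }\|z_j-t_j\|\le\sigma. \tag{2.4}$$

*Moreover, with $\sigma=\|z_j-t_j\|$ and $y=\nabla g_j(z_j)-\nabla g_j(t_j)$,*

$$C^{-1}\sigma\,\omega_j(t,\sigma)\le D_j(z_j,t_j)\le\langle y,z_j-t_j\rangle\le\sigma\|y\|\le\sigma\,\omega_j(t,\sigma). \tag{2.5}$$

*Proof.* If $\sigma\le2R$ and $z'\in U_j$ is at distance at least $\sigma$ from $t_j$, then (2.1) gives $\|\nabla g_j(z')-\nabla g_j(t_j)\|\ge\omega_j(t,\sigma)/H$. Together with (2.1), this proves (2.3) for $s\sigma\le2R$. The triangle inequality and (2.1) prove (2.4) for $\sigma\le2R$. The linear extension covers the remaining radii.

In (2.5), only the first inequality needs proof. Let $\sigma>0$, and let $z'$ minimize $D_j(\cdot,t_j)$ over the ball of radius $\sigma/2$ about $z_j$. The gradient $y'=\nabla g_j(z')-\nabla g_j(t_j)$ is nonzero. So $z'$ lies on the boundary, and $y'$ is a positive multiple of $z_j-z'$. By convexity,

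$$D_j(z_j,t_j)\ge\sigma\|y'\|/2\ge\sigma\,\omega_j(t,\sigma/2)/(2H).$$

Now apply (2.3). $\square$

## 3 Inexact coordinate descent (ICD) method

We use the framework of [7].

**Step 0.** Take $x^0\in[l,u]$ with $F(x^0)<\infty$, and set $r:=0$.

**Step 1.** Select an index $i=i(r)$ and find an approximate solution $s_r$ of

$$\text{minimize }F(x^r+se_i)\quad\text{subject to }l_i\le x_i^r+s\le u_i. \tag{3.1}$$

**Step 2.** Set $x^{r+1}:=x^r+s_re_i$, increase $r$ by one, and return to Step 1.

Let $\tilde s_r$ be the unique exact solution of (3.1). Write $\tilde x^{r+1}:=x^r+\tilde s_re_i$, $t^r:=Ax^r$ and $\tilde t^{r+1}:=A\tilde x^{r+1}$.

**Assumption 3.1.** *There is $\theta\in(0,1]$ such that the following hold.*

(i) *$x^{r+1}$ is feasible, and replacing $x_i^{r+1}$ by a finite member of $\{l_i,0,u_i\}$ does not lower $F$.*

(ii) *$F(x^r)-F(x^{r+1})\ge\theta\,[F(x^r)-F(\tilde x^{r+1})]$.*

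(iii) *Every index is selected infinitely often.*

Part (i) comes from [7]. Part (ii) is a familiar relative criterion (see, for example, [12]). It can be certified with a lower bound on the optimal value of (3.1), and it involves no curvature constants.

Every sequence covered by [7] satisfies (ii) for large $r$. Indeed, Theorem 4.1 and Lemma 4.8 there give $t^r\to t^*$ and $F(x^r)-F(x^{r+1})\ge\eta s_r^2$ for some $\eta>0$. The subproblem residual there is $O(|s_r|)$, so local strong convexity and smoothness give $|s_r-\tilde s_r|=O(|s_r|)$. If $\tilde x_i^{r+1}\in\{l_i,0,u_i\}$, then (i) forces $s_r=\tilde s_r$. Otherwise the partial derivative of $F$ vanishes at $\tilde x^{r+1}$, and by (i) the segment from $\tilde x_i^{r+1}$ to $x_i^{r+1}$ does not cross zero. In both cases $F(x^{r+1})-F(\tilde x^{r+1})=O(s_r^2)$, which implies (ii).

For rates of convergence we strengthen (iii).

**Almost cyclic rule.** For some integer $B$, each index occurs in every $B$ consecutive iterations.

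## 4 Global convergence and convergence rates

Assumptions 2.1 and 3.1 are in force. The proof has five stages.

1. $t^r\to t^*$ (Theorem 4.1).
2. Eventually each step decreases $F$ in proportion to its length times its slope (Lemma 4.1).
3. Steps of small slope can neither travel far nor do much work (Lemmas 4.2 and 4.3).
4. The total length is bounded (Lemma 4.4 and Theorem 4.2).
5. The rates follow (Theorem 4.3).

The first stage combines the classical induction for free-steering methods [15] with Hoffman's bound [6], which is used similarly in [7, 13]. That bound says that the distance from a point to a nonempty polyhedron $\{z:Mz\le e\}$ is at most its constraint violation times a constant depending only on $M$.

**Theorem 4.1.** *Even without Assumption 2.1(c), $F(x^r)\to F^*$, $t^r\to t^*$ and $\tilde t^r\to t^*$.*

*Proof.* By (2.2), all $t^r$ and $\tilde t^r$ lie in a compact subset of $\operatorname{dom}g$. On such a set, $D(z,t)\to0$ implies $z-t\to0$. Optimality in (3.1) and Assumption 3.1(ii) give

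$$D(t^r,\tilde t^{r+1})\le F(x^r)-F(\tilde x^{r+1})\to0,$$

so $\tilde s_r\to0$.

Consider sequences of integers $r\le r'$ with $r\to\infty$, such that iterations $r,\dots,r'-1$ use exactly the indices of a fixed set $S$. We show $t^{r'}-t^r\to0$ by induction on $|S|$. The case $S=\emptyset$ is trivial.

For $i\in S$, let $r_i$ be the first of these iterations that uses $i$. By induction, $t^{r_i}-t^r\to0$. Put $\hat x:=x^r+\sum_{i\in S}\tilde s_{r_i}e_i$. Then $\hat x-x^r\to0$, $\hat x_i=\tilde x_i^{r_i+1}$, and $\nabla f(\hat x)-\nabla f(\tilde x^{r_i+1})\to0$. The optimality conditions of the subproblems therefore give

$$F(z)\ge F(\hat x)+D(Az,A\hat x)-o(1)\|z-\hat x\| \tag{4.1}$$

for every feasible $z$ that agrees with $x^r$ outside $S$.

Let $P(x):=\langle b,x\rangle+\sum_i\tau_i|x_i|$, which is bounded along the iterates, and let $x':=x^{r'}$. By Hoffman's bound, there is such a $z$ at bounded distance from $x^r$ with $Az=Ax'$ and $P(z)\le P(x')$. Hence (4.1) gives

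$$F(x')\ge F(x^r)+D(Ax',A\hat x)-o(1).$$

Since $F(x')\le F(x^r)$, the induction is complete.

By Assumption 3.1(iii), we may choose $r'$ so that $S=\{1,\dots,n\}$. The same argument then applies to $x'=x^*$ and yields $F(x^r)\to F^*$. The other limits follow from (2.2). $\square$

**Lemma 4.1.** *For large $r$, we have $x^r,\tilde x^{r+1}\in I$ and $t^r,\tilde t^{r+1}\in\Omega$. Moreover, with $\psi(s):=D(t^r+sA_i,t^*)$, both $s=s_r$ and $s=\tilde s_r$ satisfy*

$$\psi(0)-\psi(s)\ge\gamma|s|\max\{|\psi'(0)|,|\psi'(s)|\}, \tag{4.2}$$

*where $\gamma>0$ depends only on $A$, the partition, $H$, $a$ and $\theta$.*

*Proof.* By Theorem 4.1, the images eventually lie in $\Omega$ and $\psi'(\tilde s_r)\to0$. The slopes of $v_i$ outside $I_i$ are bounded away from zero, so $\tilde x_i^{r+1}\in I_i$ for large $r$. If $x_i^{r+1}\notin I_i$, strict convexity along the coordinate shows that the nearest endpoint of $I_i$ gives a smaller value. This contradicts Assumption 3.1(i). Every coordinate is eventually updated, so the first assertion follows.

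Let $\bar\omega_{s'}(\sigma)$ be the maximum of $\omega_j(t^r+s'A_i,\sigma)$ over the blocks in which $A_i$ is nonzero. By Lemma 2.1, both

$$|\psi'(s'')-\psi'(s')|\quad\text{and}\quad\frac{\psi(s'')-\psi(s')-\psi'(s')(s''-s')}{|s''-s'|}$$

are within constant factors of $\bar\omega_{s'}(|s''-s'|)$.

If $\tilde s:=\tilde s_r=0$, then $s=0$. Otherwise assume by symmetry that $\tilde s>0$, so that $s>0$.

**Case 1: $s\le\tilde s$.** Here $\psi'(s)\le0$, and $\psi(0)-\psi(s)$ is at least a constant times $s(\bar\omega_s(s)+|\psi'(s)|)$. This gives (4.2).

**Case 2: $s>\tilde s$.** Here $\psi'(\tilde s)=0$. From $\psi(s)\le\psi(0)$ we get $s-\tilde s=O(\tilde s)$. Both slopes in (4.2) are then $O(\bar\omega_{\tilde s}(\tilde s))$. By Assumption 3.1(ii), the decrease is at least a constant times $\theta\tilde s\,\bar\omega_{\tilde s}(\tilde s)$. $\square$

In the second part of this section, we bound the length of any path whose steps satisfy (4.2). We repeatedly replace the flattest blocks by linear functions. Sorting blocks by scale is reminiscent of layered least squares [19], and the weight-independent conclusion resembles the bound on scaled projections in [16]. Lemma 4.3(a) is a nonlinear relative of Meshulam's boundedness theorem [14].

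**Asymptotic notation.** Theorem 4.2 will be proved by contradiction along a sequence of instances. Fix $A$, the partition, $H$ and $a$. All other data, including $g$, may depend on a suppressed index $\nu\in\mathbb N$. Fix a free ultrafilter on $\mathbb N$, and understand each statement to hold for a set of $\nu$ in it. A *constant* is independent of $\nu$.

Write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for some constant $C>0$. Write $\alpha\ll\beta$ if $\alpha\le\varepsilon\beta$ for each constant $\varepsilon>0$. We use three facts.

- For nonnegative quantities, $\alpha\lesssim\beta$ or $\beta\ll\alpha$.
- An object with finitely many possible values may be taken independent of $\nu$.
- If $\alpha(\xi)\lesssim\beta(\xi)$ for every $\nu$-dependent choice of a parameter $\xi$, then one constant works for all $\xi$. To see this, choose a nearly worst $\xi$ for each $\nu$. Such estimates can therefore be summed over any number of pieces of a path.

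By (2.3), $\lesssim$ or $\ll$ holds between two positive radii exactly when it holds between their moduli. By (2.3) and (2.4), moving $t_j$ by $\lesssim\sigma$ changes $\omega_j(t,\sigma)$ by at most a constant factor.

**Paths and systems.** A *path* is a finite sequence $z^0,\dots,z^N$ in $\Omega$ whose steps are labelled as moves or jumps. A *move* has the form $z^{r+1}=z^r+sA_i$ and has *length* $|s|$. A *jump* is arbitrary. Let $J$ be the total Euclidean length of the jumps.

A *system* is a pair $(K,c)$ with $K\subseteq\{1,\dots,k\}$ and $c\in\mathbb R^n$. Let $t_K$ and $A^K$ consist of the entries and rows in the blocks of $K$. Put

$$g_K(t):=\sum_{j\in K}g_j(t_j),\qquad\pi(t):=c+(A^K)^T\nabla g_K(t).$$

The *force* and the *gain* of a move are, respectively,

$$\varphi:=\max\{|\pi_i(z^r)|,|\pi_i(z^{r+1})|\}\quad\text{and}\quad g_K(z^r)-g_K(z^{r+1})-c_is.$$

Let $\Gamma$ be the total gain of the moves, $d$ the diameter of $\{z_K^r\}$, and $L(\kappa)$ the total length of the moves with $\varphi>\kappa$. To *cut at $\kappa$* is to relabel these moves as jumps. The jump length is then $\lesssim J+L(\kappa)$.

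Define

$$\mu(t,\sigma):=\min_{j\in K}\omega_j(t,\sigma),\qquad\omega^w(t,\sigma):=\max\{\omega_j(t,\sigma):j\in K,\ A^{\{j\}}w\ne0\},$$

with $\min\emptyset=\infty$ and $\max\emptyset=0$. For a unit vector $w$,

$$|\langle w,\pi(z)-\pi(t)\rangle|\lesssim\omega^w(t,\|z_K-t_K\|). \tag{4.3}$$

By (2.5) and convexity, a move starting at $t$ satisfies

$$\omega^{e_i}(t,|s|)\lesssim\varphi,\qquad\text{gain}\le|s|\,|\pi_i(t)|. \tag{4.4}$$

We define finite sets $\mathcal W(K)\subset\ker A^K$ of unit vectors recursively, starting from $\mathcal W(\emptyset):=\{\pm e_1,\dots,\pm e_n\}$. For each $K'\subsetneq K$ and each subspace $W$ spanned by members of $\mathcal W(K')$, put a basis of $W\cap\ker A^K$ and its negatives into $\mathcal W(K)$.

Let $\mathcal V(K)$ consist of those $w\in\bigcup_{K'\subsetneq K}\mathcal W(K')$ with $A^Kw\ne0$. The remaining members of this union belong to $\mathcal W(K)$.

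For $\Lambda>0$, the system is *$\Lambda$-separated* if every $w\in\mathcal W(K)$ satisfies $\langle w,c\rangle=0$ or $|\langle w,c\rangle|\gg\Lambda$.

**Lemma 4.2.** *Let $(K,c)$ be $\Lambda$-separated. Let $K'\subsetneq K$, $P:=K\setminus K'$, $t\in\Omega$ and $0<\eta\lesssim\Lambda$. Suppose that, for each $w\in\mathcal W(K')\cap\mathcal V(K)$, the number $|\langle w,\pi(t)\rangle|$ is either $\lesssim\eta$ or $\gg\Lambda$. Then there is $y$ with $\|y-\nabla g_P(t)\|\lesssim\eta$ such that $(K',c+(A^P)^Ty)$ is $\Lambda$-separated.*

*Proof.* By separation, the alternative holds for all $w\in\mathcal W(K')$. Let $W$ be the span of those of the first kind. The functional $\langle\cdot,\pi(t)\rangle$ has norm $\lesssim\eta$ on $W$.

On $W\cap\ker A^P=W\cap\ker A^K$ it equals $\langle\cdot,c\rangle$. This subspace has a basis in $\mathcal W(K)$, so the functional vanishes there by separation. Hence on $W$ it has the form $w\mapsto\langle A^Pw,e\rangle$ with $\|e\|\lesssim\eta$.

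Take $y:=\nabla g_P(t)-e$. Then $c+(A^P)^Ty$ is orthogonal to $W$, and its inner products with the vectors of the second kind have absolute value $\gg\Lambda$. $\square$

We call the new system *frozen* and mark its quantities with primes. Put $E(z):=g_P(z)-\langle y,z_P\rangle$, and suppose $\|\nabla E\|\lesssim\kappa$ along a path. Then freezing changes each force by $O(\kappa)$ and each gain by $O(\kappa|s|)$. Telescoping gives

$$\Gamma=\Gamma'+E(z^0)-E(z^N)+O(\kappa J). \tag{4.5}$$

**Lemma 4.3.** *For every system and every path, the following hold.*

(a) *If $d>0$ and all forces are $\ll\mu(z^0,d)$, then $d\lesssim J$.*

(b) *If the system is $\lambda$-separated and all forces are $\lesssim\lambda$, then $|\Gamma|\lesssim\lambda(J+d)$.*

By distinguishing $d\lesssim\sigma$ from $d\gg\sigma$, we see that (a) implies

$$d\lesssim\sigma+J\quad\text{whenever all forces are }\lesssim\mu(z^0,\sigma). \tag{4.6}$$

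*Proof.* We use induction on $|K|$. If $K=\emptyset$, then (a) is vacuous. In (b), separation then gives $c_i=0$ for every move, so $\Gamma=0$.

(a) Suppose that $J\ll d$. Choose a bound $\lambda>0$ on the forces with $\lambda\ll\mu(z^0,d)$. Call a subpath *long* if its diameter $\delta>0$ in the blocks of $K$ satisfies $J\ll\delta$ and $\lambda\ll\mu(t,\delta)$ at its points $t$. Here $J$ refers to the whole path, which is itself long.

By (4.4), each step of a long subpath changes $z_K$ by $\ll\delta$. Consequently, each of its points $t$ lies on a long subpath, contained in it, of diameter $\ll\delta$. Indeed, choose $\delta_1\ll\delta$ that is $\gg J$, is $\gg$ all these steps, and satisfies $\lambda\ll\mu(t,\delta_1)$. Follow the subpath from $t$, forwards or backwards, until it first reaches distance $\delta_1$.

Call $w\in\mathcal V(K)$ *stable* on a long subpath if $\omega^w(t,\delta)\ll|\langle w,\pi(t)\rangle|$ at one of its points. By (4.3), this then holds at all its points and on all its long subpaths. Fix a long subpath with the largest number of stable vectors.

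Every other $w\in\mathcal V(K)$ satisfies $|\langle w,\pi(t)\rangle|\ll\omega^w(t,\delta)$ throughout this subpath. Otherwise it would become stable on a shorter long subpath through $t$. Thus, for any two of its points $t,z$ and every $w\in\mathcal V(K)$,

$$|\langle w,\pi(z)-\pi(t)\rangle|\ll|\langle w,\pi(t)\rangle|+\omega^w(t,\delta). \tag{4.7}$$

Evaluate the moduli $\omega_j(\cdot,\delta)$ at the first point of the subpath. Among the blocks of $K$ that vary by $\gtrsim\delta$, take a block $j_0$ with the largest modulus, and call that modulus $\kappa$. Let $P$ consist of the blocks of $K$ with modulus at most $\kappa$, and let $K':=K\setminus P$. The blocks of $K'$ vary by $\ll\delta$.

Choose a point $t$ and a later point $z$ of the subpath with $\|z_{j_0}-t_{j_0}\|\gtrsim\delta$. Put $v:=\nabla g_P(z)-\nabla g_P(t)$. By (2.5),

$$\|v\|\lesssim\kappa,\qquad\langle v,z_P-t_P\rangle\gtrsim\kappa\delta. \tag{4.8}$$

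Let $\bar c:=c+(A^P)^T\nabla g_P(t)$, and let $W$ be spanned by the $w\in\mathcal W(K')$ with $|\langle w,\bar c\rangle|\lesssim\kappa$. For each of these $w$, either $A^Pw=0$ or (4.7) gives $|\langle A^Pw,v\rangle|\ll\kappa$. So the projection $\bar v$ of $v$ onto $(A^PW)^\perp$ satisfies $\|\bar v-v\|\ll\kappa$.

Let $c^1$ be the projection of $\bar c$ onto $W^\perp$, and put $c^2:=c^1+(A^P)^T\bar v$. Both vectors are orthogonal to $W$ and lie within $O(\kappa)$ of $\bar c$. Hence $(K',c^1)$ and $(K',c^2)$ are $\kappa$-separated, and the moves between $t$ and $z$ have force $\lesssim\kappa$ in both systems.

By (b) for $K'$, both total gains between $t$ and $z$ have absolute value $\ll\kappa\delta$. Their difference is $\langle\bar v,z_P-t_P\rangle+O(\kappa J)$. This contradicts (4.8).

(b) Divide the path into pieces. For a piece starting at $t$, choose $\sigma$ with $\mu(t,\sigma)=\lambda$, and continue as long as its jump length is at most $\sigma$. Start the next piece after the following jump. By (4.6), the piece has diameter $\lesssim\sigma$.

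Choose $j\in K$ with $\omega_j(t,\sigma)=\lambda$, and apply Lemma 4.2 with $P=\{j\}$ and $\eta=\Lambda=\lambda$. Then $\|\nabla E\|\lesssim\lambda$ on the piece. The induction hypothesis and (4.5) prove (b) for that piece.

For every piece except the last, $\sigma$ is smaller than its jump length plus the length of the following jump. The last piece has diameter at most $d$. Summing over the pieces proves (b). $\square$

The next lemma is the main estimate. Freezing can destroy the descent property of moves with small force, so the lemma allows such moves to be arbitrary.

**Lemma 4.4.** *Let $(K,c)$ be $\Lambda$-separated and let $0<\lambda_0\le\lambda$. Consider a path whose forces are $\lesssim\Lambda$ and whose moves with $\varphi>\lambda_0$ have gain $\gtrsim\varphi|s|$. Put*

$$J^+:=J+\frac{\lambda_0}{\lambda}L(\lambda_0),\qquad T:=\{w\in\mathcal V(K):\min_r|\langle w,\pi(z^r)\rangle|\lesssim\Lambda\}.$$

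*Suppose that $\sigma_*>0$ satisfies $\lambda\lesssim\mu(z^0,\sigma_*)$ and $|\langle w,\pi(z^0)\rangle|\lesssim\omega^w(z^0,\sigma_*)$ for all $w\in T$. Then*

$$L(\lambda)\lesssim\sigma_*+J^+.$$

*Proof.* We use lexicographic induction on $(|K|,|T|)$. If $K=\emptyset$, all forces vanish. Otherwise, let $\rho(t)$ be the least $\sigma>0$ such that

$$\lambda\le\mu(t,\sigma)\quad\text{and}\quad|\langle w,\pi(t)\rangle|\le\omega^w(t,\sigma)\ \text{ for all }w\in T.$$

By Lemma 2.1 and (4.3),

$$\rho(z^0)\lesssim\sigma_*,\qquad\rho(z)\lesssim\rho(t)+\|z_K-t_K\|. \tag{4.9}$$

A move with $A^Ke_i=0$ leaves $z_K$ fixed and, by separation, has zero force. For any other move from $t$, we have $e_i\in T$. Then (4.4) and the gain hypothesis give

$$\omega^{e_i}(t,|s|)\lesssim\varphi\lesssim\lambda+|\pi_i(t)|\lesssim\omega^{e_i}(t,\rho(t)),\quad\text{so}\quad|s|\lesssim\rho(t). \tag{4.10}$$

In Steps 1–3 we consider a subpath, relabelled $z^0,\dots,z^N$, such that $J^+\le\sigma:=\rho(z^0)$ and $\rho\ge\sigma/2$ throughout. The set $T$ is kept fixed. We show that $d+L(\lambda)\lesssim\sigma$ for this subpath.

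**Step 1: moves with large force.** Put $\delta:=\sigma+d$ and $\bar\mu:=\mu(z^0,\delta)\ge\lambda$. We claim:

(A) $L(\kappa)\lesssim\delta$ whenever $\kappa\ge\lambda_0$ and $\kappa\gtrsim\bar\mu$.

(B) If $\sigma\ll\delta$, then $L(\kappa)\ll\delta$ for some $\kappa\ll\bar\mu$.

Both are immediate if $\bar\mu\gg\Lambda$, so assume $\bar\mu\lesssim\Lambda$. Define

$$P:=\{j\in K:\omega_j(z^0,\delta)\lesssim\bar\mu\},\qquad K':=K\setminus P,\qquad\eta:=\max_{j\in P}\omega_j(z^0,\sigma).$$

Then $P\ne\emptyset$ and $\lambda\le\eta\lesssim\bar\mu$. Choose $\kappa_1\gg\bar\mu$ and $\sigma_1\ll\delta$ with $\kappa_1\le\omega_j(z^0,\sigma_1)$ for all $j\in K'$. Put

$$\sigma':=\sigma+\sigma_1+\delta\eta/\bar\mu.$$

We have $\sigma'\lesssim\delta$, and $\sigma'\ll\delta$ if $\sigma\ll\delta$.

Lemma 4.2 applies at $z^0$, since $\omega^w(z^0,\sigma)\le\eta$ for $w\in\mathcal W(K')$. Along the subpath $\|\nabla E\|\lesssim\bar\mu$. By convexity, $E(z^0)-E(z^N)\lesssim\eta\delta\le\bar\mu\sigma'$.

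Let $\bar\mu\le\kappa\le\kappa_1$ and cut at $\kappa$. The frozen forces are $\lesssim\min\{\kappa,\Lambda\}$, and (4.6) gives $d'\lesssim\sigma'+L(\kappa)$. By Lemma 4.3(b) and (4.5), the moves with $\varphi\le\kappa$ have total gain $\lesssim\kappa(\sigma'+L(\kappa))$.

Next cut at $\lambda_0$ and apply Lemma 4.3(b) to $(K,c)$. The moves with $\varphi\le\lambda_0$ have total gain of absolute value

$$\lesssim\lambda_0(J+L(\lambda_0)+d)\le\lambda\sigma+\eta\delta\lesssim\bar\mu\sigma'.$$

Subtracting, we obtain

$$\sum_{\lambda_0<\varphi\le\kappa}\varphi|s|\lesssim\kappa(\sigma'+L(\kappa))\qquad(\bar\mu\le\kappa\le\kappa_1). \tag{4.11}$$

Now consider the uncut subpath in the frozen system. For a large constant $C_1$ we have $|\varphi-\varphi'|\le C_1\bar\mu$, and each move with $\varphi'>C_1\bar\mu$ has $\varphi>\bar\mu$ and frozen gain $\gtrsim\varphi'|s|$. Also $T'\subseteq T$, because $\|\pi-\pi'\|\lesssim\Lambda$. For $w\in T'$,

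$$|\langle w,\pi'(z^0)\rangle|\lesssim\omega^w(z^0,\sigma)+\eta\lesssim(\omega^w)'(z^0,\sigma'),$$

where $(\omega^w)'$ is the modulus for $K'$ and we used $\eta\lesssim\kappa_1$. So the induction hypothesis applies with $(\lambda_0,\lambda,\sigma_*)$ replaced by $(C_1\bar\mu,\kappa/2,\sigma')$. It gives

$$L(\kappa)\le L'(\kappa/2)\lesssim\sigma'+\frac{\bar\mu}{\kappa}L(\bar\mu)\qquad(2C_1\bar\mu\le\kappa\le\kappa_1). \tag{4.12}$$

The constants in (4.11) and (4.12) are uniform in $\kappa$. Consider

$$U(\kappa):=\kappa\sigma'+\sum_{\varphi>\lambda_0}|s|\min\{\varphi,\kappa\}.$$

On $[\bar\mu,\kappa_1]$, its right derivative is $\sigma'+L(\kappa)$. By (4.11), this is at least $\alpha U(\kappa)/\kappa$ for a constant $\alpha>0$. Integrate this inequality, and then use (4.11) and (4.12). For every constant $M\ge2C_1$ we get

$$M^\alpha U(\bar\mu)\le U(M\bar\mu)\le C_2\bigl(M\bar\mu\sigma'+U(\bar\mu)\bigr),$$

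with $C_2$ independent of $M$. Taking $M^\alpha\ge2C_2$ yields $U(\bar\mu)\lesssim\bar\mu\sigma'$. Thus

$$L(\kappa)\lesssim\sigma'\max\{1,\bar\mu/\kappa\}\qquad(\kappa\ge\lambda_0).$$

This proves (A). It also proves (B), with $\kappa=\lambda_0+\bar\mu\sqrt{\sigma'/\delta}$, since $\lambda_0\le\eta\ll\bar\mu$ in that case.

**Step 2: $d\lesssim\sigma$.** Otherwise $\sigma\ll d$. After cutting at the $\kappa$ given by (B), the jump length is $\ll d$ and the forces are $\ll\mu(z^0,d)$. This contradicts Lemma 4.3(a).

It follows that $\delta\lesssim\sigma$ and, by (4.9), that $\rho\lesssim\sigma$ on the subpath.

**Step 3: $L(\lambda)\lesssim\sigma$.** Suppose $L(\lambda)\gg\sigma$. Let $\kappa\ge\lambda$ be the least number with $L(\kappa)\le\sqrt{\sigma L(\lambda)}$. Then $\kappa>\lambda$ is the force of a move, so $\kappa\lesssim\Lambda$. Also $L(\max\{\lambda,\kappa/2\})\gg\sigma$, so (A) implies $\kappa\ll\bar\mu$.

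Cut at $\kappa$, and let $\varepsilon>0$ be a small constant. Divide the subpath into maximal pieces on which $z_K$ stays within $\varepsilon\sigma$ of its starting value, with one connecting step between consecutive pieces. By Lemma 4.3(a), each piece together with its connecting step has jump length $\gtrsim\sigma$. Hence the number of pieces is $\lesssim1+L(\kappa)/\sigma$.

Let a piece start at $t$. We have $\rho(t)>\sigma/4$ and $\mu(t,\sigma/4)\gg\kappa\ge\lambda$. By the definition of $\rho$, some $w\in T$ satisfies

$$|\langle w,\pi(t)\rangle|>\omega^w(t,\sigma/4)\gg\kappa.$$

If $T=\emptyset$, this is already a contradiction. Otherwise, (4.3) and (2.3) show that $|\langle w,\pi\rangle|\ge\frac12\omega^w(t,\sigma/4)$ on the piece, provided $\varepsilon$ is small in terms of the fixed data.

Apply the lemma to this piece, with $\kappa$ in place of $\Lambda$ and $\sigma$ in place of $\sigma_*$. This is permitted by induction, because its set $T$ is contained in $T\setminus\{w\}$. By (4.10), each connecting move of nonzero force has length $\lesssim\sigma$. Summing, and restoring the moves that were cut, gives

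$$L(\lambda)\lesssim\sigma+L(\kappa)\ll L(\lambda),$$

a contradiction.

**Step 4: the whole path.** Divide the original path into consecutive segments. The $h$th segment starts at a point where $\rho=\rho_h$. It ends as soon as $\rho<\rho_h/2$, or its accumulated value $J_h^+$ exceeds $\rho_h$, or the path ends.

Steps 2 and 3 apply to the segment without its last step. By (4.9) and (4.10), the full segment contributes $\lesssim\rho_h$ to $L(\lambda)$, and $\rho_{h+1}\lesssim\rho_h+J_h^+$. For every segment except the last, the stopping rule then gives

$$\rho_{h+1}\le\rho_h/2+CJ_h^+$$

with a single constant $C$. Therefore $L(\lambda)\lesssim\sum_h\rho_h\lesssim\sigma_*+J^+$. $\square$

In the last part of this section, we return to the ICD method.

**Theorem 4.2.** *Under Assumptions 2.1 and 3.1, there is a constant $C$, depending only on $A$, the partition, $H$, $a$ and $\theta$, such that (1.2) holds for all large $r$. In particular, $\{x^r\}$ has finite length and converges to an optimal solution $x^\infty$.*

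*Proof.* Take $K=\{1,\dots,k\}$ and $c=-A^T\nabla g(t^*)$. Then $\pi(t^*)=0$, and the gain of a move is the decrease of $D(\cdot,t^*)$. By Lemma 4.1, every sufficiently late finite portion of $\{t^r\}$ is a path without jumps whose moves have gain at least $\gamma\varphi|s|$. Delete the null moves. By (4.4), the remaining forces are positive.

It suffices to bound the total length of the moves of any such path by $C\|z^0-t^*\|$. If no such $C$ exists, choose for each $\nu$ an instance and a path whose moves have total length greater than $\nu\sigma_*$, where $\sigma_*:=\|z^0-t^*\|$. The first gain is positive, so $\sigma_*>0$.

Let $\Lambda$ be the largest force. The system is $\Lambda$-separated, since $c\perp\ker A$. Choose $\lambda>0$ below all forces and below $\mu(z^0,\sigma_*)$. Then choose $\lambda_0\in(0,\lambda]$ so small that $J^+\le\sigma_*$. The remaining hypothesis of Lemma 4.4 follows from (4.3) and $\pi(t^*)=0$. So the total length is $L(\lambda)\lesssim\sigma_*$, a contradiction.

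The limit is optimal by Theorem 4.1. $\square$

Multiplying each $g_j$ by a positive number leaves $H$ and $a$ unchanged. This gives the independence of $C$ from the weights stated in Section 1.

To state the rates, let $1<q\le p$ and $c_1,c_2>0$ satisfy

$$c_1\|t-t^*\|^{p-1}\le\|\nabla g(t)-\nabla g(t^*)\|\le c_2\|t-t^*\|^{q-1}\quad\text{near }t^*. \tag{4.13}$$

By Lemma 2.1, the choice $p=1+1/a$, $q=1+a$ is always possible. For the blocks listed in Section 2, one can take $p=\max_jp_j$ and $q=\min_jp_j$.

**Theorem 4.3.** *Suppose in addition that the almost cyclic rule is used.*

(a) *If $p=q$ or $k=1$, then $F(x^r)\to F^*$ at least $B$-step Q-linearly and $x^r\to x^\infty$ at least R-linearly.*

(b) *If $p>q$, then*

$$F(x^r)-F^*=O\bigl(r^{-p(q-1)/(p-q)}\bigr),\qquad\|x^r-x^\infty\|=O\bigl(r^{-(q-1)/(p-q)}\bigr).$$

*Proof.* In this proof $r$ is large, and $\lesssim$ hides constants independent of $r$. Put $\Delta_r:=F(x^r)-F^*=D(t^r,t^*)$.

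Consider the actual and exact steps $s_h,\tilde s_h$ with $r\le h<r+B$. Let $\sigma_j$ be the largest length among those that change block $j$, or zero if there are none. Choose $j_0$ to maximize $\omega_j(t^r,\sigma_j)$, and call the maximum $\Lambda$. During these iterations, block $j$ stays within $O(\sigma_j)$ of $t_j^r$. So (4.2), (4.4), Lemma 2.1 and Assumption 3.1(ii) give

$$\Delta_r-\Delta_{r+B}\gtrsim\sigma_{j_0}\Lambda. \tag{4.14}$$

We next show that

$$\|\nabla g(t^r)-\nabla g(t^*)\|\lesssim\Lambda. \tag{4.15}$$

Form $\hat x\in I$ from the first exact update of each coordinate, as in Theorem 4.1. Put $\hat t:=A\hat x$ and $y:=\nabla g(\hat t)-\nabla g(t^*)$. The gradients of $g$ at $t^r$, at $\hat t$ and at the points $\tilde t^{h+1}$ differ by $O(\Lambda)$. Optimality in the subproblems therefore implies

$$-\langle y,Az\rangle\lesssim\Lambda\|z\|$$

whenever each $z_i$ is a nonnegative multiple of $x_i^*-\hat x_i$.

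Cover the space of each block by a fixed finite family of narrow polyhedral cones, and let $Q_j$ be one that contains $t_j^*-\hat t_j$. If the cones are narrow enough, (2.5) gives $-\langle y_j,v\rangle\gtrsim\|y_j\|\|v\|$ for all $v\in Q_j$.

The vectors $z$ with the above signs and with $(Az)_j\in Q_j$ for all $j$ form a polyhedral cone containing $x^*-\hat x$. Only finitely many such cones occur, and we fix finitely many generators for each. If $y_j\ne0$, some generator $z$ has $(Az)_j\ne0$. For that generator, $\|y_j\|\lesssim-\langle y,Az\rangle\lesssim\Lambda$. This proves (4.15).

By (4.15) and Lemma 2.1, $\|t_{j_0}^r-t_{j_0}^*\|\lesssim\sigma_{j_0}$. If $k=1$, we get $\Delta_r\lesssim\sigma_{j_0}\Lambda$, and (4.14) gives Q-linear convergence.

In general, (4.13) gives $\Lambda\lesssim\omega_{j_0}(t^*,\sigma_{j_0})\lesssim\sigma_{j_0}^{q-1}$ and $\Delta_r\lesssim\Lambda\|t^r-t^*\|\lesssim\Lambda^{p/(p-1)}$. Hence

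$$\Delta_r-\Delta_{r+B}\gtrsim\Lambda^{q/(q-1)}\gtrsim\Delta_r^{1+\beta},\qquad\beta:=\frac{p-q}{p(q-1)}.$$

If $\beta=0$, the convergence is again Q-linear. If $\beta>0$, then $\Delta_{r+B}^{-\beta}-\Delta_r^{-\beta}\gtrsim1$ while the gaps are positive, so $\Delta_r=O(r^{-1/\beta})$.

Finally, Theorem 4.2, (2.5) and (4.13) give $\|x^r-x^\infty\|\lesssim\|t^r-t^*\|\lesssim\Delta_r^{1/p}$. $\square$

In the following two examples $b=\tau=0$, there are no bounds, and the steps are exact and cyclic.

**Example 4.1 (the exponents are optimal).** Let $1<q<p$ and

$$g(t)=|t_1|^q/q+|t_2|^p/p,\qquad A_1=(1,1)^T,\qquad A_2=(1,-1)^T.$$

Put $\alpha:=(p-1)/(q-1)$, and start at $t^0=(\xi_0^\alpha,\xi_0)$ with $\xi_0=1/2$. The optimality conditions give $t^r=((-1)^r\xi_r^\alpha,\xi_r)$, where $\xi_r>0$ and

$$\xi_{r+1}+\xi_{r+1}^\alpha=\xi_r-\xi_r^\alpha.$$

Thus $\xi_r^{1-\alpha}\sim2(\alpha-1)r$, and both rates in Theorem 4.3(b) are attained.

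**Example 4.2 (Assumption 2.1(c) cannot be deleted).** Let

$$g(t)=t_1^4+t_2^2+t_2^3t_3+Q^3,\qquad Q:=t_2^2+t_3^2,$$

and let $A_1=(1,1,0)^T$, $A_3=(1,-1,0)^T$ and $A_2=A_4=(0,0,1)^T$. The Hessian of $g$ in $(t_2,t_3)$ dominates

$$\begin{pmatrix}2-3Q+6Q^2&3t_2^2\\3t_2^2&6Q^2\end{pmatrix}.$$

The first entry is at least $13/8$, and the determinant is at least $3Q^2/4$. So $g$ is strictly convex, with minimizer $0$.

Start at $t^0=(\xi_0,0,0)$ with $\xi_0>0$ small. All $t^r$ stay near $0$, and $t^r\to0$ by Theorem 4.1. Let $(\xi_h,\zeta_h)$ be the value of $(t_1,t_2)$ after the $h$th update of $x_1$ or $x_3$, with $\zeta_0=0$. That update preserves $t_1+(-1)^ht_2$, and $\nabla_2g=t_2(2+O(Q))$. By induction, for $h\ge1$,

$$\xi_h>0,\qquad\zeta_h=(-1)^h(2+O(Q))\xi_h^3,\qquad\xi_h+|\zeta_h|=\xi_{h-1}-|\zeta_{h-1}|.$$

Hence $\xi_h\sim(8h)^{-1/2}$.

The next update sets $t_3=\chi_h$, where $6\chi_h(\zeta_h^2+\chi_h^2)^2=-\zeta_h^3$. This equation forces $|\chi_h|/|\zeta_h|\to\infty$. So $\chi_h$ has sign $(-1)^{h+1}$, and $|\chi_h|\sim(|\zeta_h|^3/6)^{1/5}$ is of exact order $h^{-9/10}$.

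For each odd $h\ge3$, the coordinate $x_2$ increases by $|\chi_h|+|\chi_{h-1}|$. Therefore $x_2^r$ grows like $r^{1/10}$, although optimal solutions exist and $F(x^r)\to F^*$.

## 5 Conclusions

The ICD method does not need positive or finite curvature at the optimum. Blockwise quasisymmetry of the gradient gives convergence with finite length in any order that uses every coordinate infinitely often. Under the almost cyclic rule, it gives the linear or optimal polynomial rates of Theorem 4.3. Example 4.2 shows that strict convexity and smoothness alone do not suffice.

Two questions remain. The proof gives no explicit value for the constant in (1.2). We also do not know whether (2.1) can be dropped when every block is one-dimensional.
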